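# Precompositions of Convex Functions, Maximal Monotonicity and Quojections

Claude

*Autonomous unpublished manuscript*

Fitzpatrick and Simons developed a subdifferential calculus for $h\circ A$, where $h$ is convex and lower semicontinuous on a Banach space and $A$ is a continuous linear map into that space from a locally convex space $E$. We investigate how far Rockafellar's maximal monotonicity theorem extends to this setting. If $E$ is a Fréchet space, then the subdifferentials of all proper precompositions are maximal monotone exactly when $E$ is a quojection. Otherwise, one of them has empty graph. If $E$ is also separable, then the same alternative holds for each individual map $A$, according as $E/\ker A$ is or is not a Banach space. We give versions of these results for metrizable spaces and for barrelled quasi-(LB)-spaces. Our examples contradict a step in Fitzpatrick and Simons's proof of their formula involving $\varepsilon$-enlargements. We show that the formula is nevertheless correct.

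## 1. Introduction

Our starting point is a feature of the paper [6] by Fitzpatrick and Simons. In their formulas for the subdifferential of a precomposition $h\circ A$, where $A\colon E\to F$, only $F$ has to be a Banach space, while $E$ can be any locally convex space. Following Thibault, they deduce Rockafellar's theorem [12] that the subdifferential of a proper, convex, lower semicontinuous function on a Banach space is maximal monotone. In the proof of [6, Theorem 4.2], they then use the maximal monotonicity of $\partial(h\circ A)$ with $E$ merely locally convex. We ask for which $E$ and $A$ this extension of Rockafellar's theorem is true.

Some hypothesis is needed. Every proper, convex, lower semicontinuous function on a normed space is a precomposition by the inclusion into the completion, and such a function can have no subgradients. For this phenomenon and the related supportless convex sets, see Borwein and Tingley [3], Fonf [7] and Wachsmuth [16].

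The classical examples in *complete* spaces are those of Klee [9] and Brøndsted and Rockafellar [4] in $\mathbb R^{\mathbb N}$, and that of Peck [11] in products of nonreflexive Banach spaces. They do not answer our question, since on those spaces every proper precomposition turns out to have a maximal monotone subdifferential. The difficulty is to make a counterexample lower semicontinuous for a *single* continuous seminorm, possibly one given in advance. For criteria that concern a particular function rather than a map or a space, see Correa, Hantoute and Pérez-Aros [5] and Voisei [15].

We carry out the constructions first, for injective maps, and leave the characterizations to the end. All vector spaces are real, and all locally convex spaces are Hausdorff.

Section 2 contains the easy positive result and a quadratic counterexample on the space of rapidly decreasing sequences. In Theorem 2.3, we repair the proof of [6, Theorem 4.2].

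In Section 3, we introduce the marginal functions from which our other examples are made, and we treat incomplete metrizable spaces.

Sections 4 and 5 concern non-normable Fréchet spaces with a continuous norm. Theorem 4.3 shows that if such a space is separable, then *every* continuous linear injection into a Banach space gives a proper precomposition with no subgradients. Theorem 5.1 shows that, without separability, *some* injection does.

Section 6 gives the corresponding construction for barrelled quasi-(LB)-spaces that are not Fréchet spaces.

In Section 7, we combine these results for a space $E$ that is either metrizable or a barrelled quasi-(LB)-space. By Theorem 7.1, Rockafellar's theorem holds for all proper precompositions on $E$ exactly when $E/\ker p$ is a Banach space for every continuous seminorm $p$. The Fréchet spaces with this property are the *quojections*. By Theorem 7.2, if $E$ is also separable, or if $A(E)$ is a countable intersection of Banach spaces, then it holds for a given $A$ exactly when $E/\ker A$ is a Banach space. We do not know whether these additional hypotheses can be removed.

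## 2. Subdifferentials of precompositions

Throughout, $E$ is a nonzero locally convex space with dual $E^*$, $F$ is a Banach space, and $A\colon E\to F$ is continuous and linear. Quotients carry the quotient topology. We say that a locally convex space "is a Banach space" if it is isomorphic to one.

We write $G(S)$ for the graph of a multifunction $S\colon E\to 2^{E^*}$. For $\varepsilon\ge0$, the *$\varepsilon$-enlargement* of $S$ is given by
$$S^\varepsilon(v):=\{v^*\in E^*:\ \langle x-v,x^*-v^*\rangle\ge-\varepsilon\ \text{ for all }(x,x^*)\in G(S)\}.$$
A pair $(v,v^*)$ is *monotonically related* to $S$ if $v^*\in S^0(v)$. A monotone $S$ is maximal monotone exactly when every such pair belongs to $G(S)$. In that case $G(S)\neq\emptyset$.

Let $\mathcal H(A)$ be the set of convex, lower semicontinuous functions $h\colon F\to\mathbb R\cup\{\infty\}$ such that $h\circ A$ is proper. We use two terms:

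- $A$ *preserves maximality* if $\partial(h\circ A)$ is maximal monotone for all $h\in\mathcal H(A)$.
- $h$ is *singular for $A$* if $h\in\mathcal H(A)$, $\operatorname{dom}h$ is compact and $G(\partial(h\circ A))=\emptyset$.

A map with a singular function does not preserve maximality. Our first lemma reduces both notions to injective maps.

**Lemma 2.1.** *Let $N$ be a closed subspace of $E$, $Q\colon E\to E/N$ be the quotient map, and $f$ be proper and convex on $E/N$. Then $\partial(f\circ Q)(x)=Q^*\partial f(Qx)$ for all $x\in E$, and $\partial(f\circ Q)$ is maximal monotone if, and only if, $\partial f$ is. In particular, if $E/\ker A$ is a Banach space then $A$ preserves maximality.*

**Proof.** A subgradient of $f\circ Q$ is bounded above on $N$, so it vanishes on $N$ and factors through $Q$. This gives the formula. It follows that $(v,Q^*w^*)$ is monotonically related to $\partial(f\circ Q)$ exactly when $(Qv,w^*)$ is monotonically related to $\partial f$. This proves "only if".

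For "if", let $\partial f$ be maximal monotone and let $(v,v^*)$ be monotonically related to $\partial(f\circ Q)$. There exists $(x,x^*)\in G(\partial(f\circ Q))$, and $(x+z,x^*)$ lies in this graph for all $z\in N$. Hence $v^*$ vanishes on $N$, so $v^*=Q^*w^*$ for some $w^*$, and the preceding observation applies.

The last assertion follows from Rockafellar's theorem in $E/\ker A$. □

From now on, we fix a sequence $(m(k))_{k\ge1}$ of positive integers in which every positive integer occurs infinitely often. We write $e_k$ for the coordinate vectors of a sequence space.

**Example 2.2.** Let $E$ be the Fréchet space of sequences $x$ such that $\sup_k k^m|x_k|<\infty$ for all $m$. Let $A$ be the inclusion into $F=\ell_2$, and put
$$h(y):=\sum_k k^{-2}\big(1-k^{m(k)}y_k\big)^2 .$$
Then $h$ is convex and lower semicontinuous, and $h(0)<\infty$. If $x^*\in\partial(h\circ A)(x)$, then differentiation in the direction $e_k$ gives
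$$\langle e_k,x^*\rangle=-2k^{m(k)-2}\big(1-k^{m(k)}x_k\big).$$
For each $m$, it follows that $|\langle e_k,x^*\rangle|\ge k^{m-2}$ for all large $k$ with $m(k)=m$. However, the continuity of $x^*$ implies that $\langle e_k,x^*\rangle$ grows at most polynomially. Thus $G(\partial(h\circ A))=\emptyset$.

So the appeal to maximal monotonicity in the proof of [6, Theorem 4.2] fails even for a nuclear Fréchet space $E$ and a Hilbert space $F$. The theorem itself can be saved.

**Theorem 2.3.** *Let $h\in\mathcal H(A)$ and $x\in E$. Then*
$$\partial(h\circ A)(x)=\bigcap_{\varepsilon>0}\overline{A^*(\partial h)^\varepsilon(Ax)}.\tag{1}$$
(The closures are weak\* closures. Since the sets are convex, any locally convex topology on $E^*$ with dual $E$ gives the same result.)

**Proof.** We use two published results, neither of which depends on the step in question. The first is that (1) holds with the $\varepsilon$-subdifferential $\partial_\varepsilon h$ in place of $(\partial h)^\varepsilon$ (see [8] or [6, Theorem 3.1]). Since $\partial_\varepsilon h(Ax)\subset(\partial h)^\varepsilon(Ax)$, this gives "$\subset$". The second is [6, Lemma 4.1]: for every $A$ and $h\in\mathcal H(A)$,
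$$A^*(\partial h)^\varepsilon(Ax)\subset\partial(h\circ A)^\varepsilon(x).$$

Let $x^*$ belong to the right side of (1), and let $v\in\operatorname{dom}h\circ A$. Let $J$ be the inclusion into $E$ of a nonzero finite-dimensional subspace containing $x$ and $v$. Enlargements have closed values, so the second result, applied to $AJ$, gives $J^*x^*\in\partial(h\circ AJ)^\varepsilon(x)$ for all $\varepsilon>0$. Rockafellar's theorem applies to $h\circ AJ$, so $J^*x^*\in\partial(h\circ AJ)(x)$. Hence $h(Ax)+\langle v-x,x^*\rangle\le h(Av)$. Since $v$ was arbitrary, this proves "$\supset$". □

## 3. Marginal functions over compact sets

All our singular functions come from the following lemma. As in [6], $\varphi/T$ denotes the marginal function $y\mapsto\inf\{\varphi(a):Ta=y\}$.

**Lemma 3.1.** *Let $(x_k)_{k\in I}$ be a countable family in $E$ with $\sum_k\|Ax_k\|<\infty$. Let $D$ be a closed convex subset of $[0,1]^I$ containing $0$, and $\varphi\colon D\to\mathbb R$ be continuous and convex. Define $T\colon D\to F$ by $Ta:=\sum_k a_kAx_k$, and let $h:=\varphi/T$. Then $h\in\mathcal H(A)$ and $\operatorname{dom}h$ is compact. If $x^*\in\partial(h\circ A)(x)$, then there exists $a\in D$ such that $Ta=Ax$ and, for all $k\in I$ and $t\in\mathbb R$,*
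$$a+te_k\in D\quad\Longrightarrow\quad t\langle x_k,x^*\rangle\le\varphi(a+te_k)-\varphi(a).\tag{2}$$

**Proof.** The set $D$ is compact in the product topology, and $T$ is continuous and affine. So $h$ is convex, its domain $T(D)$ is compact and contains $0$, and the infimum defining $h$ is attained on $T(D)$. The sublevel sets $T\{\varphi\le\lambda\}$ of $h$ are compact, so $h$ is lower semicontinuous.

Given $x^*\in\partial(h\circ A)(x)$, choose $a\in D$ with $Ta=Ax$ and $\varphi(a)=h(Ax)$. Then (2) follows from the inequality $h(A(x+tx_k))\le\varphi(a+te_k)$. □

Unless we say otherwise, we take $I=\mathbb N$ and $D=[0,1]^{\mathbb N}$.

Our first application is to incomplete spaces, and part (a) is in the spirit of [3] and [7]. We write $\widehat E$ for the completion of $E$ and $\widehat A$ for the continuous extension of $A$ to $\widehat E$.

**Theorem 3.2.** *Let $E$ be metrizable and incomplete, and let $A$ be injective.*

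(a) *If $\widehat A(\widehat E)\ne A(E)$, then there is a singular function for $A$.*

(b) *In any case, $A$ does not preserve maximality.*

**Proof.** Let the seminorms $p_1\le p_2\le\cdots$ define the topology of $E$. If $M$ is a subspace of $E$, then every point of its closure in $\widehat E$ is the sum of a series $\sum_k x_k$ with $x_k\in M$ and $p_k(x_k)\le4^{-k}$ for $k\ge2$. For such a series, $\sum_k\|Ax_k\|<\infty$ and
$$x^*\in E^*\quad\Longrightarrow\quad|\langle x_k,x^*\rangle|<2^{-k}\ \text{ for all large }k.\tag{3}$$

(a) Choose $u\in\widehat E$ with $\widehat Au\notin A(E)$, and write $u=\sum_k x_k$ as above with $M=E$. Apply Lemma 3.1 with $\varphi(a):=-\sum_k2^{-k}a_k$. Suppose that $x^*\in\partial(h\circ A)(x)$, and let $a$ be as in that lemma. If $a_k<1$, then (2) gives $\langle x_k,x^*\rangle\le-2^{-k}$. By (3), $a_k=1$ for all large $k$. Hence
$$\widehat Au=Ax+\sum_k(1-a_k)Ax_k\in A(E),$$
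a contradiction.

(b) By (a), we may suppose that $\widehat A(\widehat E)=A(E)$. Since $\widehat E\neq E$, there is then a nonzero $u\in\widehat E$ with $\widehat Au=0$. Choose $g\in E^*=\widehat E^{\,*}$ and $v\in E$ with $\langle u,g\rangle=\langle v,g\rangle=1$. The point $v-u$ lies in the closure of $M:=E\cap\ker g$. Write $v-u=\sum_kx_k$ as above, so that $Av=\sum_kAx_k$.

Apply Lemma 3.1 with $\varphi(a):=\sum_k2^{-k}a_k$. Then $h\ge0=h(0)$ and $h(Av)\le1$, so $2g\notin\partial(h\circ A)(0)$.

Now let $x^*\in\partial(h\circ A)(x)$, with $a$ as in Lemma 3.1. If $a_k>0$, then (2) gives $\langle x_k,x^*\rangle\ge2^{-k}$. By (3), $a$ has finite support. Since $A$ is injective, $x\in M$. Consequently
$$\langle x,x^*-2g\rangle=\langle x,x^*\rangle\ge h(Ax)-h(0)\ge0.$$
Thus $(0,2g)$ is monotonically related to $\partial(h\circ A)$, but is not in its graph. □

## 4. Prescribed maps on Fréchet spaces

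In this section and the next, $E$ is a non-normable Fréchet space whose topology is defined by *norms* $p_1\le p_2\le\cdots$. We write $U_n:=\{x\in E:p_n(x)\le1\}$, and $E_n$ for the completion of $(E,p_n)$.

In this section, $A$ is injective. We arrange, as we may, that $\|Ax\|\le p_1(x)$ for all $x$. Then $A$ extends to continuous maps $A_n\colon E_n\to F$, which need not be injective. Put $R_n:=A_n(E_n)$. This is the set of limits of the sequences $(Ax_k)$ with $(x_k)$ $p_n$-Cauchy, so
$$R_1\supset R_2\supset\cdots\supset A(E).$$
The main result here is Theorem 4.3. We begin with an argument of Mittag-Leffler type.

**Lemma 4.1.** *The sequence $(R_n)$ is not eventually constant.*

**Proof.** Suppose that $R_n=R$ for all $n\ge m$. The quotient norms induced by the maps $A_n$ make $R$ a Banach space continuously included in $F$. By the closed graph theorem, these norms are equivalent. Let $B$ be the unit ball of one of them. Since $U_n$ is dense in the unit ball of $E_n$, there are constants $C_n\ge1$ such that
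$$B\subset C_nA(U_n)+\delta B\qquad(n\ge m,\ \delta>0).$$
With $\delta_n:=2^{-n}/C_n$, this gives $\delta_nB\subset2^{-n}A(U_n)+\delta_{n+1}B$. So every point of $\delta_mB$ has the form $\sum_{n\ge m}Ax_n$ with $x_n\in2^{-n}U_n$, and $\sum_nx_n$ converges in $E$. Thus $A\colon E\to R$ is a continuous bijection. By the open mapping theorem, $E$ is normable, a contradiction. □

The next lemma isolates the mechanism of Example 2.2.

**Lemma 4.2.** *Let $\nu\colon\mathbb N\to\mathbb N$. Suppose that $x_k\in E$ and $g_k\in E^*$ satisfy*
$$p_{m(k)}(x_k)\le4^{-k}\quad\text{and}\quad|g_k|\le p_{\nu(m(k))}/k\qquad(k\ge1),\tag{4}$$
*and that*
$$x\in E,\ \ a\in[0,1]^{\mathbb N},\ \ Ax=\sum_i a_iAx_i\quad\Longrightarrow\quad a_k=\langle x,g_k\rangle\ \text{ for all }k.\tag{5}$$
*Then there is a singular function for $A$.*

**Proof.** Apply Lemma 3.1 with $\varphi(a):=-\sum_k2^{-k}a_k$. Suppose that $x^*\in\partial(h\circ A)(x)$, let $a$ be as in that lemma, and choose $m$ and $C$ with $|x^*|\le Cp_m$. For all large $k$ with $m(k)=m$, (4) and (5) give $a_k\le p_{\nu(m)}(x)/k<1$. Then (2) gives $2^{-k}\le|\langle x_k,x^*\rangle|\le C4^{-k}$, which is impossible for large $k$. □

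If the $g_k$ belong to $A^*(F^*)$, then (5) follows from biorthogonality. In general, (4) may force us to take them outside this subspace, and then they cannot simply be applied term by term to a series that converges only in $F$. We overcome this by making the later $x_k$ annihilate selected approximations to the earlier $g_k$, then approximations to those approximations, and so on. The process is organized by Banach's transfinite weak\* derived sets.

**Theorem 4.3.** *Let $E$ be a separable, non-normable Fréchet space, and let $A$ be injective. Then there is a singular function for $A$.*

**Proof.** By Lemma 4.1, for each $m$ we can choose $\nu(m)>m$ with $R_{\nu(m)}\ne R_m$.

*Step 1. Let $M$ and $V$ be subspaces of $E$ of finite codimension and finite dimension, respectively, and let $k\ge1$. Then there exist $x_k\in M$ and $g_k\in E^*$ satisfying (4), with $\langle x_k,g_k\rangle=1$ and $g_k=0$ on $V$.*

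Write $m:=m(k)$ and $\nu:=\nu(m)$. Let $E=M+L$ with $L$ finite-dimensional. Then $E_m=\overline M+L$, where the closure is taken in $E_m$. If $p_\nu$ were bounded on $M\cap U_m$, then every $p_m$-Cauchy sequence in $M$ would be $p_\nu$-Cauchy, and we would have $R_m\subset R_\nu$. So $p_\nu$ is unbounded on $M\cap U_m$.

Choose $C$ with $p_\nu\le Cp_m$ on $V$. For $x\in E$ and $v\in V$,
$$p_\nu(x)\le p_\nu(x-v)+Cp_m(v)\le(1+C)p_\nu(x-v)+Cp_m(x).$$
Hence the $p_\nu$-distance to $V$ is also unbounded on $M\cap U_m$. Choose $x_k\in M\cap4^{-k}U_m$ at $p_\nu$-distance at least $k$ from $V$. The Hahn–Banach theorem supplies $g_k$.

*Step 2. A rank on $E^*$.*

Let $Y_0:=A^*(F^*)$. For each countable ordinal $\xi>0$, let $Y_\xi$ be the set of weak\* limits of sequences in $\bigcup_{\eta<\xi}Y_\eta$. Then $Y:=\bigcup_{\xi<\omega_1}Y_\xi$ is a weak\* sequentially closed subspace of $E^*$.

Since $E$ is separable, the polar of each neighborhood of $0$ is weak\* metrizable, so $Y$ meets each such polar in a weak\* closed set. By the Krein–Šmulian theorem [13, IV.6.4], a convex subset of the dual of a Fréchet space with this property is weak\* closed. Since $A$ is injective, $Y_0$ is weak\* dense. Thus $Y=E^*$.

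The *rank* of $g\in E^*$ is the least $\xi$ with $g\in Y_\xi$. For each $g$ of positive rank, fix a sequence $(g^{(j)})$ of functionals of smaller rank that converges weak\* to $g$.

*Step 3. The construction.*

We choose $x_k$, $g_k$ and finite sets $S_k\subset E^*$ inductively, starting from $S_0:=\emptyset$. At stage $k$, apply Step 1 with
$$M:=\{x\in E:\langle x,g\rangle=0\text{ for all }g\in S_{k-1}\},\qquad V:=\operatorname{span}\{x_i:i<k\}.$$
Next, for each $g\in S_{k-1}$ of positive rank, choose $j\ge k$ so large that $g^{[k]}:=g^{(j)}$ satisfies
$$\sum_{i\le k}|\langle x_i,g^{[k]}-g\rangle|<1/k.$$
Form $S_k$ by adjoining $g_k$ and all these $g^{[k]}$ to $S_{k-1}$.

Every element of $S_k$ vanishes at $x_i$ for all $i>k$. In particular, $\langle x_i,g_k\rangle=\delta_{ik}$ for all $i$ and $k$.

*Step 4. Verification of (5).*

Let $x\in E$, $a\in[0,1]^{\mathbb N}$ and $Ax=\sum_ia_iAx_i$. We prove, by induction on the rank, that
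$$\langle x,g\rangle=\sum_ia_i\langle x_i,g\rangle\qquad\text{for all }g\in\bigcup_kS_k.\tag{6}$$
This is clear for rank $0$. Let $g\in S_l$ have positive rank, and let $k>l$. Then $g^{[k]}$ belongs to $S_k$ and has smaller rank, so
$$\langle x,g^{[k]}\rangle=\sum_{i\le k}a_i\langle x_i,g^{[k]}\rangle.$$
The right side is within $1/k$ of $\sum_{i\le k}a_i\langle x_i,g\rangle=\sum_ia_i\langle x_i,g\rangle$. The left side tends to $\langle x,g\rangle$ as $k\to\infty$. This proves (6).

Taking $g=g_k$ gives (5), and Lemma 4.2 completes the proof. □

## 5. Fréchet spaces without separability

We now drop separability, but allow ourselves to choose the map. Let $I_n\colon E\to E_n$ be the inclusion. For $g\in E^*$, put $p_n^*(g):=\sup_{U_n}g\in[0,\infty]$. This quantity is nonincreasing in $n$ and eventually finite. We identify $E_n^*$ with $\{g\in E^*:p_n^*(g)<\infty\}$.

The proof below has two cases. The first is the condition that Bellenot and Dubinsky [2] use to construct nuclear Köthe quotients, and our biorthogonal system is a simple relative of their construction. The second case does occur, as shown by Behrends, Dierolf and Harmand [1] and Moscatelli [10], and it requires a different function.

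**Theorem 5.1.** *Let $E$ be a non-normable Fréchet space whose topology is defined by norms $p_1\le p_2\le\cdots$. Then, for some $n$, there is a singular function for $I_n$.*

**Proof.** *Case 1. There exists $n$ such that, for each $m\ge n$, there is $\nu(m)>m$ for which $p_m^*$ is unbounded on $\{g\in E_n^*:p^*_{\nu(m)}(g)\le1\}$.*

Discarding the first few norms, we may suppose that $n=1$. We construct biorthogonal sequences $x_k\in E$ and $g_k\in E_1^*$ satisfying (4). Then (5) holds for $A=I_1$, and Lemma 4.2 applies.

Suppose that the terms with $i<k$ have been chosen. Write $m:=m(k)$, $\nu:=\nu(m)$ and
$$Px:=x-\sum_{i<k}\langle x,g_i\rangle x_i.$$
The projection $P$ is $p_m$-continuous. If $g\in E_1^*$, then $g\circ P$ belongs to $E_1^*$ and vanishes at $x_1,\dots,x_{k-1}$. Moreover,
$$p_\nu^*(g-g\circ P)\le p_m^*(g-g\circ P)\le p_\nu^*(g)\sum_{i<k}p_\nu(x_i)p_m^*(g_i).$$
So a multiple of a suitable $g\circ P$ gives $g_k\in E_1^*$ that vanishes at $x_1,\dots,x_{k-1}$, satisfies $p_\nu^*(g_k)\le1/k$, and has $p_m^*(g_k)$ as large as we please. When $p_m^*(g_k)$ is large enough, there exists $y\in E$ with $\langle y,g_k\rangle=1$ and $p_m(Py)\le4^{-k}$. Put $x_k:=Py$. This completes the inductive step.

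*Case 2. Case 1 does not hold.*

Take $A:=I_1$. For every $n$, all sufficiently large $m$ have the following property: for each $\nu>m$, $p_m^*$ is bounded by a multiple of $p_\nu^*$ on $E_n^*$. Using Lemma 4.1 as well, we pass to a subsequence of the norms, retaining $p_1$, so that
$$R_{n+1}\ne R_n\quad\text{and}\quad p_{n+1}^*\le C_np_{n+2}^*\ \text{ on }E_n^*\qquad(n\ge1).$$
The bipolar theorem in $(E,p_n)$ then gives
$$U_{n+1}\subset C_nU_{n+2}+\delta U_n\qquad(n\ge1,\ \delta>0).\tag{7}$$

We claim that, for each $n$, there is a bounded set $B_n\subset E$ such that
$$U_{n+1}\subset B_n+\delta U_n\qquad(\delta>0).\tag{8}$$
Let $z_n\in U_{n+1}$ and $0<\delta\le1$. Using (7), choose successively, for $j\ge n$,
$$z_{j+1}\in C_n\cdots C_jU_{j+2}\quad\text{with}\quad p_j(z_{j+1}-z_j)\le2^{-j}\delta.$$
Then $(z_j)$ converges in $E$ to some $z$, and $p_j(z-z_j)\le\delta$ for all $j\ge n$. Thus (8) holds with
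$$B_n:=\{z\in E:\ p_j(z)\le C_n\cdots C_{j-1}+1\ \text{ for all }j\ge n\},$$
where an empty product equals $1$.

By (8), any $p_{n+1}$-Cauchy sequence differs by a $p_n$-null sequence from a sequence that is bounded in $E$. So, choosing $u_n\in R_{n+1}\setminus R_{n+2}$, we can find a sequence $(s_{n,k})_{k\ge1}$ that is bounded in $E$, is $p_n$-Cauchy, and satisfies $As_{n,k}\to u_n$. Put $s_{n,0}:=0$ and $x_{n,k}:=s_{n,k}-s_{n,k-1}$. After passing to a subsequence in $k$, and multiplying $u_n$ and the $s_{n,k}$ by a small positive number, we may suppose that
$$p_n(x_{n,k})\le4^{-n-k}\quad\text{and}\quad u_n\in A_{n+1}\{v\in E_{n+1}:\|v\|\le2^{-n}\}.\tag{9}$$

Apply Lemma 3.1 with $I:=\mathbb N^2$,
$$D:=\{a\in[0,1]^I:\ a_{n,1}\ge a_{n,2}\ge\cdots\ \text{ for all }n\},\qquad\varphi(a):=-\sum_{n,k}2^{-n-k}a_{n,k}.$$
Suppose that $x^*\in\partial(h\circ A)(x)$, let $a$ be as in that lemma, and put $\lambda_n:=\lim_ka_{n,k}$. Summation by parts gives
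$$\sum_ka_{n,k}Ax_{n,k}=Ay_n+\lambda_nu_n,\qquad\text{where}\quad y_n:=\sum_k(a_{n,k}-a_{n,k+1})s_{n,k}.$$
The series defining $y_n$ converges in $E$, because $(s_{n,k})_k$ is bounded and the coefficients are nonnegative with sum at most $1$. By (9), $p_n(y_n)\le4^{-n}$, so $\sum_ny_n$ also converges in $E$. Since $Ta=Ax$, it follows that
$$\sum_n\lambda_nu_n\in A(E).$$

If there were a first $N$ with $\lambda_N\ne0$, then (9) would give $\sum_{n>N}\lambda_nu_n\in R_{N+2}$, and hence $u_N\in R_{N+2}$. This contradicts the choice of $u_N$. So $\lambda_n=0$ for all $n$.

For each $n$, there is therefore a first $k$ with $a_{n,k}<1$, and $a+te_{n,k}\in D$ for small $t>0$. By (2), $\langle x_{n,k},x^*\rangle\le-2^{-n-k}$. Together with (9), this gives $p_n^*(x^*)\ge2^n$ for all $n$, which is impossible. Thus $h$ is singular for $I_1$. □

**Corollary 5.2.** *Let $E$ be a non-normable Fréchet space and $A$ be injective. Suppose that $A(E)=\bigcap_nX_n$, where each $X_n$ is a Banach space continuously included in $F$. Then there is a singular function for $A$.*

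**Proof.** Put $p_n(x):=\max\{\|Ax\|,\|Ax\|_{X_1},\dots,\|Ax\|_{X_n}\}$. These norms make $E$ a Fréchet space, and by the closed graph theorem they define its original topology. The map $A_n$ identifies $E_n$ with a closed subspace of $X_1\cap\dots\cap X_n$, so it is injective.

By Theorem 5.1, there is a singular function $h_0$ for some $I_n$. Put $h:=h_0/A_n$. The domain and the sublevel sets of $h$ are the images under $A_n$ of those of $h_0$, so they are compact. Since $h\circ A=h_0\circ I_n$, the function $h$ is singular for $A$. □

## 6. Quasi-(LB)-spaces

A *Banach disc* is a bounded, absolutely convex set whose span is complete under its gauge. Following Valdivia [14], $E$ is a *quasi-(LB)-space* if it is covered by Banach discs $B_\alpha$ $(\alpha\in\mathbb N^{\mathbb N})$ such that $B_\alpha\subset B_\beta$ whenever $\alpha\le\beta$ coordinatewise. This class contains the Banach spaces, and is stable under closed subspaces, Hausdorff quotients, countable products and countable direct sums [14]. So the barrelled quasi-(LB)-spaces include all Fréchet spaces, all (LF)-spaces and the distribution spaces $\mathcal D'(\Omega)$.

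For a finite sequence $s$ of positive integers, let $C_s$ be the union of the $B_\alpha$ with $\alpha$ extending $s$. This set is absolutely convex, and $C_\emptyset=E$. We write $\alpha|n$ for the first $n$ terms of $\alpha$. We shall use the following standard observation:
$$\left.\begin{array}{c}\text{If }n_k\ge m,\ n_k\to\infty\text{ and }c_k\in C_{\alpha|n_k},\text{ then all the }c_k\\ \text{lie in a single }B_\beta\text{ with }\beta|m=\alpha|m.\end{array}\right\}\tag{10}$$
Indeed, choose $\beta^k$ extending $\alpha|n_k$ with $c_k\in B_{\beta^k}$. The coordinatewise supremum of the $\beta^k$ is finite, and we take it as $\beta$.

**Lemma 6.1.** *Let $E$ be a barrelled quasi-(LB)-space that is not a Fréchet space. Then $E$ has a subspace $\Phi$ of countably infinite dimension that is not contained in $\operatorname{span}B_\alpha$ for any $\alpha$.*

**Proof.** For each $s$ with $\operatorname{span}C_s\ne E$, choose a point outside $\operatorname{span}C_s$. Let $\Phi$ be the span of these countably many points.

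Suppose that $\Phi\subset\operatorname{span}B_\alpha$. Then every $C_{\alpha|n}$ is absorbing, and the gauges $q_n$ of these sets form an increasing sequence of seminorms. Let $\tau$ be the topology that they define.

Every absolutely convex neighborhood $U$ of $0$ in $E$ absorbs some $C_{\alpha|n}$. Otherwise, points $c_n\in C_{\alpha|n}\setminus nU$ would form an unbounded sequence, contrary to (10). So $\tau$ is finer than the original topology, and is metrizable.

Now let $q_n(z_n)<2^{-n}$ for all $n$, and fix $m$. By (10), the points $2^nz_n$ $(n\ge m)$ lie in a Banach disc contained in $C_{\alpha|m}$. So $\sum_nz_n$ converges in $E$, and converges to the same sum for $q_m$. Since $m$ is arbitrary, the series converges for $\tau$. Thus $\tau$ is complete.

A continuous linear bijection from a Fréchet space onto a barrelled space is open [13, IV.8.3]. So $E$ is a Fréchet space, a contradiction.

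Finally, $\Phi$ is infinite-dimensional because every finite set lies in some $B_\alpha$. □

In the next proof, the sets $C_s$ need not be closed in $F$, and their closures can be too large to be useful. We replace the closure by a finer approximation, using compact sets.

**Theorem 6.2.** *Let $E$ be a barrelled quasi-(LB)-space that is not a Fréchet space, and let $A$ be injective. Then there is a singular function for $A$.*

**Proof.** Identify $E$, as a vector space, with $A(E)\subset F$, and let $\Phi$ be as in Lemma 6.1. Let $\mathcal K$ be the family of compact, absolutely convex subsets of $F$ that absorb every point of $\Phi$. It is stable under finite intersections and positive multiples. If $(b_k)$ spans $\Phi$ and $\|b_k\|\le2^{-k}$, then
$$\Big\{\sum_kt_kb_k:\ \sum_k|t_k|\le1\Big\}\in\mathcal K.\tag{11}$$
Define
$$Q_s:=\Phi\cap\bigcap_{K\in\mathcal K}(C_s+K),\qquad P_s:=\operatorname{span}Q_s.$$
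Each $Q_s$ is absolutely convex, and $P_\emptyset=\Phi$.

*Step 1. For every $\alpha$, some $P_{\alpha|n}$ has infinite codimension in $\Phi$.*

Suppose that this fails for $\alpha$. Let $(d_k)$ be a basis of $\Phi$. Let $n_k$ be the largest $n\in\{0,\dots,k\}$ such that
$$d_k\in P_{\alpha|n}+\operatorname{span}\{d_i:i<k\}.$$
For fixed $n$, the right side equals $\Phi$ for all large $k$. Hence $n_k\to\infty$. Subtracting from each $d_k$ a combination of its predecessors and rescaling, we obtain a basis $(b_k)$ of $\Phi$ with $b_k\in Q_{\alpha|n_k}$ and $\|b_k\|\le2^{-k}$.

Let $K$ be the set in (11). There exist $c_k\in C_{\alpha|n_k}$ with $b_k-c_k\in K/2$. By (10), all the $c_k$ lie in one Banach disc $B_\beta$. It follows that $K\subset2B_\beta+K/2$. Iterating, every point of $K$ has the form $\sum_{j\ge0}2^{-j}y_j$ with $y_j\in2B_\beta$. Such a series converges in the Banach space $\operatorname{span}B_\beta$. Hence $\Phi\subset\operatorname{span}B_\beta$, a contradiction.

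Let $s_1,s_2,\dots$ list, with repetitions allowed, those $s$ for which $P_s$ has infinite codimension in $\Phi$. By what we have just proved,
$$E=\bigcup_j\operatorname{span}C_{s_j}.\tag{12}$$

*Step 2. If $Z\subset\Phi\setminus P_s$ is compact with finite-dimensional span, and $r>0$, then $(Z+K)\cap rC_s=\emptyset$ for some $K\in\mathcal K$.*

For $z\in Z$, we have $z/r\notin Q_s$. So there exists $K_z\in\mathcal K$ with $(z+2K_z)\cap rC_s=\emptyset$. Each $K_z$ contains a neighborhood of $0$ in $\operatorname{span}Z$, so finitely many of the sets $z+K_z$ cover $Z$. Take for $K$ the intersection of the corresponding $K_z$.

*Step 3. The construction.*

We choose $x_k\in\Phi$ and $K_k\in\mathcal K$ inductively. A real vector space is not a finite union of proper subspaces, so we can choose $x_k$ with
$$x_k\notin P_{s_j}+\operatorname{span}\{x_i:i<k\}\qquad(j\le k).\tag{13}$$
After rescaling, $\|x_k\|\le2^{-k}$ and $x_k\in2^{-k}K_i$ for all $i<k$. For $j\le k$, put
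$$Z_{j,k}:=\Big\{\sum_{i\le k}a_ix_i:\ a\in[0,1]^k,\ a_j\ge1/k\Big\}.$$
Applying (13) at the last nonzero coefficient, we see that $Z_{j,k}$ is disjoint from $P_{s_j}$. By Step 2, we can choose $K_k\in\mathcal K$ with
$$(Z_{j,k}+K_k)\cap kC_{s_j}=\emptyset\qquad(j\le k).\tag{14}$$

Now apply Lemma 3.1 with $\varphi(a):=-\sum_k2^{-k}\sqrt{a_k}$. Suppose that $x^*\in\partial(h\circ A)(x)$, and let $a$ be as in that lemma. If $a_k=0$, then (2) gives $t\langle x_k,x^*\rangle\le-2^{-k}\sqrt t$ for all $t\in(0,1]$, which is impossible. So every $a_k$ is positive.

By (12), $x\in\operatorname{span}C_{s_j}$ for some $j$. Choose $k\ge j$ so large that $a_j\ge1/k$ and $x\in kC_{s_j}$. Since $\sum_{i>k}a_ix_i\in K_k$, we also have $x\in Z_{j,k}+K_k$. This contradicts (14). □

## 7. Bootstrapping to noninjective maps

We now combine the constructions with Lemma 2.1. Each of the following classes is stable under Hausdorff quotients: metrizable spaces, barrelled quasi-(LB)-spaces, and separable spaces.

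**Theorem 7.1.** *Let $E$ be either metrizable or a barrelled quasi-(LB)-space. Then the conditions (15)–(17) are equivalent:*
$$\text{Every continuous linear map from }E\text{ into a Banach space preserves maximality.}\tag{15}$$
$$\left.\begin{array}{c}\text{For every continuous linear map }A\text{ from }E\text{ into a Banach space}\\ \text{and every }h\in\mathcal H(A),\quad G(\partial(h\circ A))\ne\emptyset.\end{array}\right\}\tag{16}$$
$$\text{For every continuous seminorm }p\text{ on }E,\quad E/\ker p\text{ is a Banach space.}\tag{17}$$

**Proof.** ((17)$\Longrightarrow$(15)) Take $p(x):=\|Ax\|$ and use Lemma 2.1.

((15)$\Longrightarrow$(16)) A maximal monotone multifunction has nonempty graph.

((16)$\Longrightarrow$(17)) Suppose that $E/\ker p$ is not a Banach space. By Lemma 2.1, it suffices to show that (16) fails for this quotient. So we may suppose that $E$ has a continuous norm and is not a Banach space.

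If $E$ is a Fréchet space, then Theorem 5.1 applies. If $E$ is a barrelled quasi-(LB)-space but not a Fréchet space, then Theorem 6.2 applies to the inclusion of $E$ into its completion for a continuous norm.

There remains the case in which $E$ is metrizable and incomplete. Let the norms $p_1\le p_2\le\cdots$ define its topology, and extend them to seminorms on $\widehat E$. Let $I_n$ be the inclusion of $E$ into its $p_n$-completion, and fix $u\in\widehat E\setminus E$.

Suppose that $\widehat I_nu\in I_n(E)$ for all $n$. Then there exist $x_n\in E$ with $p_n(u-x_n)=0$. Since $p_1$ is a norm on $E$, all the $x_n$ are equal. Hence $u=x_1\in E$, a contradiction. So Theorem 3.2(a) applies to some $I_n$. □

A Fréchet space satisfying (17) is called a *quojection*. Equivalently, it is a projective limit of a sequence of Banach spaces with surjective linking maps (see [2]). Thus Rockafellar's theorem holds for all proper precompositions on $C(\mathbb R)$, on $L^2_{\rm loc}(\mathbb R)$, and on $C^k(\mathbb R)$ for each finite $k$. It fails on $C^\infty(\mathbb R)$, which has $C^\infty[0,1]$ as a quotient.

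Our second characterization concerns a single map.

**Theorem 7.2.** *Let $E$ be either metrizable or a barrelled quasi-(LB)-space, $F$ be a Banach space, and $A\colon E\to F$ be continuous and linear. Suppose that $E$ is separable, or that $A(E)$ is the intersection of countably many Banach spaces continuously included in $F$. Then:*

(a) *$A$ preserves maximality if, and only if, $E/\ker A$ is a Banach space.*

(b) *If $E$ is a barrelled quasi-(LB)-space and $E/\ker A$ is not a Banach space, then there is a singular function for $A$.*

**Proof.** Lemma 2.1 gives "if" in (a). For the remaining assertions, it allows us to suppose that $A$ is injective and $E$ is not a Banach space.

If $E$ is a Fréchet space, then Theorem 4.3 or Corollary 5.2 gives a singular function. If $E$ is a barrelled quasi-(LB)-space but not a Fréchet space, then Theorem 6.2 gives one. If $E$ is metrizable and incomplete, then $A$ does not preserve maximality, by Theorem 3.2(b). □

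**Corollary 7.3.** *Let $E$ be one of $C^\infty(\Omega)$, $\mathcal D(\Omega)$, $\mathcal D'(\Omega)$, $\mathcal S(\mathbb R^d)$ and $\mathcal S'(\mathbb R^d)$, where $\Omega\subset\mathbb R^d$ is nonempty and open. Let $A$ be a continuous linear map from $E$ into a Banach space. If $A$ has finite rank, then it preserves maximality. Otherwise, there is a singular function for $A$.*

**Proof.** These are separable, nuclear, barrelled quasi-(LB)-spaces. Their Hausdorff quotients are nuclear, and a nuclear space is a Banach space exactly when it is finite-dimensional. Now apply Theorem 7.2. □

**Remark 7.4.** The word "barrelled" cannot be deleted from Theorems 7.1 and 7.2. Let $E$ be $\ell_2$ with the topology of uniform convergence on the norm-compact subsets of $\ell_2$. This is a separable quasi-(LB)-space with the same dual as the Hilbert space $\ell_2$, so (15) follows from Rockafellar's theorem. It has the continuous norm $\sup_k|x_k|/k$. However, it is not normable: a norm topology with the same dual would be the Hilbert space topology, whereas $e_k\to0$ in $E$.

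**Remark 7.5.** Theorem 7.2(b) does not extend to all metrizable spaces. Let $g$ be a discontinuous linear functional on $F=\ell_2$, let $E$ be $\ell_2$ with the norm $\|x\|+|g(x)|$, and let $A$ be the identity. There is no singular function for $A$, since $G(\partial h)\subset G(\partial(h\circ A))$ for all $h\in\mathcal H(A)$. Nevertheless, $E$ is incomplete, so Theorem 3.2(b) shows that $A$ does not preserve maximality.

**Remark 7.6.** The second sentence of Theorem 7.2 is used only when $E/\ker A$ is a non-normable Fréchet space. We do not know whether every continuous linear injection of a nonseparable, non-normable Fréchet space into a Banach space has a singular function. Theorem 7.1 does not depend on the answer.

## References

[1] E. Behrends, S. Dierolf, P. Harmand: On a problem of Bellenot and Dubinsky, Math. Ann. 275 (1986) 337–339.

[2] S. F. Bellenot, E. Dubinsky: Fréchet spaces with nuclear Köthe quotients, Trans. Amer. Math. Soc. 273 (1982) 579–594.

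[3] J. M. Borwein, D. W. Tingley: On supportless convex sets, Proc. Amer. Math. Soc. 94 (1985) 471–476.

[4] A. Brøndsted, R. T. Rockafellar: On the subdifferentiability of convex functions, Proc. Amer. Math. Soc. 16 (1965) 605–611.

[5] R. Correa, A. Hantoute, P. Pérez-Aros: On Brøndsted–Rockafellar's theorem for convex lower semicontinuous epi-pointed functions in locally convex spaces, Math. Program. 168 (2018) 631–643.

[6] S. P. Fitzpatrick, S. Simons: The conjugates, compositions and marginals of convex functions, J. Convex Analysis 8 (2001) 423–446.

[7] V. P. Fonf: On supportless convex sets in incomplete normed spaces, Proc. Amer. Math. Soc. 120 (1994) 1173–1176.

[8] J.-B. Hiriart-Urruty, R. R. Phelps: Subdifferential calculus using ε-subdifferentials, J. Functional Analysis 118 (1993) 154–166.

[9] V. Klee: On a question of Bishop and Phelps, Amer. J. Math. 85 (1963) 95–98.

[10] V. B. Moscatelli: Strongly nonnorming subspaces and prequojections, Studia Math. 95 (1990) 249–254.

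[11] N. T. Peck: A note on support points, Bull. Amer. Math. Soc. 74 (1968) 1103.

[12] R. T. Rockafellar: On the maximal monotonicity of subdifferential mappings, Pacific J. Math. 33 (1970) 209–216.

[13] H. H. Schaefer: Topological Vector Spaces, Graduate Texts in Mathematics 3, Springer-Verlag, 1971.

[14] M. Valdivia: Quasi-LB-spaces, J. London Math. Soc. (2) 35 (1987) 149–168.

[15] M. D. Voisei: The maximal monotonicity of the subdifferential in locally convex spaces via upper envelopes, arXiv:1901.10649 (2019).

[16] G. Wachsmuth: A convex, finite and lower semicontinuous function with empty subdifferential, J. Convex Analysis 32 (2025) 877–882.
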